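\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}

\title{Validating doubly-adaptive PDMP sampling: fixed splits, marked endpoints, and a short proof of invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-adaptive sampler of Chevallier, Power and Sutton simulates a Piecewise-Deterministic Markov Process (PDMP) with approximate event rates, stops it by a No-U-Turn rule, and still preserves its target exactly. However, the existing proof is delicate. It reverses a path at one of its own event times, which requires restricting a Jacobian to a set of measure zero.

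We give a short proof in which (a) the ratio of backward to forward time is held fixed, (b) the stopping event is kept as a mark and is never reversed, and (c) the only remaining volume factor is the speed of the endpoint which meets that event. The proof covers general jump kernels, history-dependent rates and reversals which change volume. It does not use the continuity hypothesis of the original theorem.
\end{abstract}

\section{Introduction}

PDMP samplers such as the Bouncy Particle Sampler (BPS) \cite{bps} and the Zig-Zag Process \cite{zigzag} present their users with two difficulties: simulating event times, and deciding when to refresh the velocity. Chevallier, Power and Sutton \cite{cps} treat both with one algorithm. It draws $\alpha$ uniformly in $(0,1)$ and grows an approximate trajectory on the window $[-\alpha t,(1-\alpha)t]$ until a stopping criterion is hit. It then proposes a point of the trajectory from a triangular distribution and applies a Metropolis correction. Their main theorem \cite[Theorem 3]{cps} states that this preserves the target, and that no proposal is rejected when an invariant PDMP is simulated exactly. It contains their theorem on the exact No-U-Turn PDMP sampler \cite[Theorem 2]{cps}.

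The principle behind the algorithm is to resample the starting point given the trajectory. In discrete time this principle is well understood. It underlies Neal's windowed acceptance procedure \cite{neal} and the No-U-Turn Sampler \cite{nuts}, and general treatments are given in \cite{all,durmus,gist}. In continuous time one must also find the law of a path which ends exactly at an event, and this is where the work lies.

The only earlier derivation of this law that we know is in \cite[Appendices B and C]{cps}; the later paper \cite{chevallier} quotes the result from there. That derivation embeds the trajectory in a large deterministic interval, integrates out the unused events, and makes a nonlinear substitution from $\alpha$ to the free endpoint. It then reverses the backward half of the path, stopping event included. As the reversal time is now a coordinate of the path, two further lemmas and a continuity hypothesis are used to identify the change of volume.

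In this paper we keep the resampling principle and replace that derivation. Three observations suffice.
\begin{enumerate}
\item The split $\alpha$ can be held fixed. The law of the stopped path is then a sum over the events which might have stopped it, and nothing outside the window needs to be considered.
\item The stopping event need not be reversed. If it is kept as a mark on the end of the path, then only reversals over deterministic times occur.
\item The two ends of the window move at speeds $\alpha$ and $1-\alpha$, and meet events in proportion to these speeds. This accounts for the triangular distribution.
\end{enumerate}

Section \ref{sec:concepts} recalls the setting of \cite{cps}. Section \ref{sec:stopped} computes the law of the stopped path, Section \ref{sec:main} deduces the theorem, and Section \ref{sec:disc} compares the two proofs. Appendix \ref{app:convention} checks that two ways of writing the acceptance ratio agree.

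\section{Concepts}
\label{sec:concepts}

The state space $E$ and the spaces $V$ and $V^r$ of forward and backward jump marks carry $\sigma$-finite reference measures. The target has a density $\mu$ on $E$. All maps are jointly measurable in their arguments, and all processes have finitely many events in bounded time.

\subsection{Path spaces and time-reversal}

Let $\Omega_t$ be the set of finite lists $\omega=((\tau_1,v_1),\dots,(\tau_k,v_k))$ with $k\ge0$, $0<\tau_1<\dots<\tau_k<t$ and $v_i\in V$. It carries the measure $\mathrm{d}\omega=\prod_i\mathrm{d}\tau_i\dd v_i$, the empty list having mass one. The path space is $W_t=E\times\Omega_t$, with the product measure. The skeleton $x=(z,\omega)$ describes the path $(x_s)_{0\le s\le t}$ which starts at $z$, follows the deterministic flow, and at time $\tau_i$ makes the jump prescribed by $v_i$. The spaces $\Omega^r_t$ and $W^r_t$ of backward lists and paths are defined in the same way from the reversed flow and the marks $V^r$.

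We write $x_{[a,b]}\in W_{b-a}$ for the piece of $x$ between times $a$ and $b$, with its clock reset. \emph{A piece contains only the events strictly between $a$ and $b$.} It begins at the state just after $a$ and ends at the state just before $b$.

The next assumption is Assumption 4 of \cite{cps}, in whose notation $\Psi_t=1/(\psi_t\circ R_t)$.

\begin{assumption}[Reversal]
\label{ass:reversal}
Reading a path from its end defines a bijection $R_t:W_t\to W^r_t$. There is a function $\Psi_t:W_t\to(0,\infty)$ such that, for all $g\ge0$,
\begin{equation}
\int_{W^r_t}g(y)\dd y=\int_{W_t}g(R_tx)\,\Psi_t(x)\dd x.
\label{eq:reversal}
\end{equation}
\end{assumption}

Fix $0<l<t$. For $y\in W^r_l$ and $\omega\in\Omega_{t-l}$, let $x=y*\omega\in W_t$ be the path $R_l^{-1}y$ followed by $(y_0,\omega)$. Thus $y=R_lx_{[0,l]}$ and $(y_0,\omega)=x_{[l,t]}$. Cutting a list at time $l$ identifies $W_t$ with $W_l\times\Omega_{t-l}$ as a measure space, apart from the null set of paths with an event at $l$. Applying \eqref{eq:reversal} to the first factor gives
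\begin{equation}
\int_{W^r_l}\int_{\Omega_{t-l}}g(y*\omega)\dd\omega\dd y=\int_{W_t}g(x)\,\Psi_l(x_{[0,l]})\dd x.
\label{eq:glue}
\end{equation}

\subsection{Approximate PDMPs}

Suppose that the forward process has produced the path $x\in W_t$ since it was started. It then has an event at rate $\tilde\lambda(x)$, with a mark drawn from a probability density $\nu_{x_t}$ on $V$. The rate may depend on all of $x$, which allows for adaptive step sizes. The exact PDMP is the case $\tilde\lambda(x)=\lambda(x_t)$. Put
\[
h(x,v)=\tilde\lambda(x)\,\nu_{x_t}(v),\qquad
q(x)=\exp\Big(-\int_0^t\tilde\lambda(x_{[0,s]})\dd s\Big)\prod_{i=1}^k h(x_{[0,\tau_i]},v_i).
\]
Let $Y$ be this process started at $z$. Multiplying the conditional laws of successive events shows that its list of events before a fixed time $t$ has density $q(z,\cdot)$ on $\Omega_t$. For the same reason, its first $k+1$ events have joint density $q(z,\omega)\,h((z,\omega),v)$ at $(\omega,(t,v))$, where $\omega$ lists the first $k$. Summing over $k$, we obtain for $g\ge0$
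\begin{equation}
\mathbb{E}\sum_i g(\tau_i,Y_{[0,\tau_i]},v_i)
=\int_0^\infty\!\!\int_V\int_{\Omega_t}g(t,(z,\omega),v)\,q(z,\omega)\,h((z,\omega),v)\dd\omega\dd v\dd t.
\label{eq:sum}
\end{equation}
This is an elementary case of the compensation formula for marked point processes \cite{bremaud}. The backward process has its own rate and mark density. These define $h^r$ and $q^r$, for which the same statements hold.

The two-sided trajectory $(Z_s)_{s\in\mathbb{R}}$ consists of a forward and a backward process, run from $Z_0$ and independent given $Z_0$. If $Z_0\sim\mu$ and $0<l<t$ are fixed, then by \eqref{eq:glue} the piece $Z_{[-l,t-l]}$ has density
\begin{equation}
p_l(x)=\mu(x_l)\;q^r(R_lx_{[0,l]})\;q(x_{[l,t]})\;\Psi_l(x_{[0,l]}),\qquad x\in W_t.
\label{eq:p}
\end{equation}

\section{Growing a path with a fixed split}
\label{sec:stopped}

In this section $\alpha\in(0,1)$ is a fixed number. Section \ref{subsec:criterion} writes the stopped path as a sum over events, and Section \ref{subsec:law} takes the expectation of that sum.

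\subsection{Stopping criterion}
\label{subsec:criterion}

A stopping criterion declares each piece of path valid or invalid, without reference to the origin of time. Pieces without events are valid. We make Assumptions 5 and 6 of \cite{cps}.

\begin{assumption}[Stopping criterion]
\label{ass:criterion}
Every piece of a valid path is valid, and the validity of a path depends only on the events which it contains.
\end{assumption}

Here an event comprises its time and the states on either side of it. The trajectory is grown to the length
\[
T=\sup\{t>0: Z_{[-\alpha t,(1-\alpha)t]}\text{ is valid}\}.
\]
Each window lies in the interior of all later ones, so $T$ does not depend on how the criterion treats an event lying exactly at an endpoint.

\begin{definition}[Marked path]
A marked path is a triple $\chi=(t,x,c)$ with $t>0$, $x\in W_t$, and $c$ in the disjoint union $V^r\sqcup V$. A mark $c\in V^r$ stands for a backward jump from $x_0$, and a mark $c\in V$ for a forward jump from $x_t$. Marked paths carry the measure $\mathrm{d}\chi=\mathrm{d}x\dd c\dd t$. We set $S(\chi)=1$ if the events of $x$ are valid but become invalid when the event $c$ is added, and $S(\chi)=0$ otherwise.
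\end{definition}

The growing window reaches each event $e$ of $Z$ at some length $t_e$. This is $l/\alpha$ for a backward event at time $-l$, and $r/(1-\alpha)$ for a forward event at time $r$. With $c_e$ the mark of $e$, let
\[
X_e=\big(t_e,\;Z_{[-\alpha t_e,(1-\alpha)t_e]},\;c_e\big).
\]
Given $Z_0$, the backward and forward event times are independent and have densities, so the $t_e$ are almost surely distinct. Events therefore enter the window one at a time. By Assumption \ref{ass:criterion}, validity can be lost only when an event enters, and is never regained. Hence, if $T<\infty$, exactly one event has $S(X_e)=1$. For this event $t_e=T$, and we call $X=X_e$ the \emph{stopped path}. If $T=\infty$ there is no such event. Thus, for $f\ge0$, almost surely
\begin{equation}
1_{\{T<\infty\}}\,f(X)=\sum_e S(X_e)\,f(X_e).
\label{eq:one-event}
\end{equation}
The function $S$ does not involve $\alpha$.

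\subsection{Law of the stopped path}
\label{subsec:law}

For $\chi=(t,x,c)$ and $0<l<t$, define the speed of the marked end and the weight of the starting time $l$ by
\begin{equation}
\sigma(\chi,\alpha)=\begin{cases}\alpha,& c\in V^r,\\ 1-\alpha,& c\in V,\end{cases}
\qquad
w(\chi,l)=\begin{cases}p_l(x)\,h^r(R_lx_{[0,l]},c),& c\in V^r,\\ p_l(x)\,h(x_{[l,t]},c),& c\in V.\end{cases}
\label{eq:w}
\end{equation}

\begin{proposition}[Law of the stopped path]
\label{prop:law}
Let $Z_0\sim\mu$. For every $\alpha\in(0,1)$, the law of $X$ on $\{T<\infty\}$ is
\[
S(\chi)\,\sigma(\chi,\alpha)\,w(\chi,\alpha t)\dd\chi.
\]
\end{proposition}

\begin{proof}
Put $g=Sf$ and take expectations in \eqref{eq:one-event}. All integrands are nonnegative, so the order of integration is free.

Consider first the sum over backward events. Given $Z_0$ and the backward process, each term involves the forward process up to a fixed time, which has density $q$. We integrate against this density, apply \eqref{eq:sum} to the backward process, and integrate over $Z_0$. With $t=l/\alpha$, the result is
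\[
\int_0^\infty\!\mathrm{d}l\int_{V^r}\!\mathrm{d}c\int_{W^r_l}\int_{\Omega_{t-l}}
\mu(y_0)\,q^r(y)\,q(y_0,\omega)\,h^r(y,c)\,g(t,y*\omega,c)\dd\omega\dd y.
\]
For the sum over forward events we exchange the roles of the two processes. With $t=r/(1-\alpha)$ and $l=\alpha t$, the result is
\[
\int_0^\infty\!\mathrm{d}r\int_{V}\!\mathrm{d}c\int_{W^r_l}\int_{\Omega_{t-l}}
\mu(y_0)\,q^r(y)\,q(y_0,\omega)\,h((y_0,\omega),c)\,g(t,y*\omega,c)\dd\omega\dd y.
\]
In both expressions the two inner integrals are taken at fixed $l$, $t$ and $c$. By \eqref{eq:glue}, they equal $\int_{W_t}w(\chi,\alpha t)\,g(\chi)\dd x$. Substituting $\mathrm{d}l=\alpha\dd t$ in the first expression and $\mathrm{d}r=(1-\alpha)\dd t$ in the second produces the factor $\sigma(\chi,\alpha)$.
\end{proof}

\section{Invariance of Doubly-Adaptive PDMP Samplers}
\label{sec:main}

We can now state Algorithm 3 of \cite{cps} and prove its validity.

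\begin{algorithm}[H]
\caption{The doubly-adaptive sampler of \cite{cps}}
\label{algo}
\begin{algorithmic}[1]
\State Refresh the velocity of the current state, preserving $\mu$, and call the result $Z_0$.
\State Draw $\alpha$ uniformly in $(0,1)$. Grow $Z$ to obtain the stopped path $X=(T,x,c)$, and set $l=\alpha T$.
\State Draw $\alpha'$ in $(0,1)$ with density $2\sigma(X,\alpha')$, and set $l'=\alpha'T$.
\State Return $x_{l'}$ with probability $1\wedge\dfrac{w(X,l')}{w(X,l)}$. Otherwise return $x_l=Z_0$.
\end{algorithmic}
\end{algorithm}

As in \cite{cps}, the proposal $l'$ has density $2l'/T^2$ after a backward stop and $2(T-l')/T^2$ after a forward stop. The weight $w$ is the product $\mu\,q^r q\,\Psi_l$ used there, in which the factor $h$ or $h^r$ is counted in the density of the half that ends with the stopping event. A run with $T=\infty$ or $w(X,l)=0$ is counted as a rejection.

\begin{remark}[Volume factor after a backward stop]
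We evaluate $\Psi_l$ on $x_{[0,l]}\in W_l$. Appendix C of \cite{cps} evaluates it with the stopping event included at time $0$, a value which is determined by the continuity hypothesis of that paper. Under that hypothesis the two acceptance ratios agree almost surely (Lemma \ref{lem:convention}), so the theorem below covers both. For BPS and Zig-Zag, $\Psi\equiv1$ and there is nothing to check.
\end{remark}

\begin{theorem}[{\cite[Theorems 2 and 3]{cps}}]
\label{thm:main}
Suppose that Assumptions \ref{ass:reversal} and \ref{ass:criterion} hold.
\begin{enumerate}
\item Algorithm \ref{algo} leaves $\mu$ invariant, and its steps 2--4 satisfy detailed balance for $\mu$. The underlying PDMP need not preserve $\mu$.
\item Suppose that the forward process is an exact PDMP with invariant distribution $\mu$, and that the backward process is its time-reversal \cite{lopker}. Then, for $Z_0\sim\mu$, the acceptance probability is almost surely $1$ on $\{T<\infty\}$. In particular, the sampler which always returns $x_{l'}$ leaves $\mu$ invariant.
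\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z_0\sim\mu$. By Proposition \ref{prop:law}, on the event of acceptance the triple $(X,\alpha,\alpha')$ has density
\begin{equation}
2\,S(\chi)\,\sigma(\chi,\alpha)\,\sigma(\chi,\alpha')\,\min\{w(\chi,\alpha t),\,w(\chi,\alpha't)\}.
\label{eq:symmetric}
\end{equation}
This is symmetric in $\alpha$ and $\alpha'$, and exchanging them exchanges $Z_0=x_{\alpha t}$ with the output $x_{\alpha't}$. On the event of rejection the output equals $Z_0$. The joint law of $Z_0$ and the output is therefore symmetric, which is detailed balance. Since the refreshment also preserves $\mu$, the first claim follows.

For the second claim, the past and future of a stationary Markov process are independent given the present, and the past evolves as the time-reversal. So $Z$ is stationary, and $Z_{[-l,t-l]}$ has the law of $Z_{[0,t]}$. By \eqref{eq:p}, for every fixed $0<l<t$,
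\[
p_l(x)=\mu(x_0)\,q(x)\qquad\text{for almost every }x\in W_t.
\]
For an exact process, the factor $h^r$ or $h$ in \eqref{eq:w} depends only on $c$ and on the end state $x_0$ or $x_t$, and so not on $l$. By Fubini's theorem, $w(\chi,\alpha t)=w(\chi,\alpha't)$ for almost every $(\chi,\alpha,\alpha')$. By Proposition \ref{prop:law}, the triple $(X,\alpha,\alpha')$ has a density, which vanishes where $w(\chi,\alpha t)=0$. The acceptance ratio is thus almost surely $1$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The algorithm, the theorem, and the idea of proving it through the conditional law of the starting time are due to Chevallier, Power and Sutton. The final symmetry argument is the standard one for Metropolis--Hastings kernels \cite{tierney}. Our contribution is Proposition \ref{prop:law}, whose proof is one expectation and one linear substitution. It replaces the truncation, the nonlinear change of variables and the restriction of a Jacobian in \cite[Lemmas 1--3]{cps}. The factors $l/T^2$ and $(T-l)/T^2$ found there are $\alpha\dd\alpha$ and $(1-\alpha)\dd\alpha$, written in the variable $l=\alpha T$. A general volume change, such as that of the dynamics in \cite{raab}, enters the proof only through \eqref{eq:glue}.

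Because Proposition \ref{prop:law} holds for every fixed $\alpha$, the uniform law of the split is inessential. One may draw $\alpha$ from any probability measure $\rho$ on $(0,1)$, even a discrete one, and propose $\alpha'$ from the law proportional to $\sigma(X,\alpha')\rho(\mathrm{d}\alpha')$. The constant $2$ in \eqref{eq:symmetric} then becomes a function of $\chi$ alone, and the density, now taken with respect to $\mathrm{d}\chi\,\rho(\mathrm{d}\alpha)\rho(\mathrm{d}\alpha')$, is still symmetric. We have not investigated whether another choice of $\rho$ improves efficiency.

\appendix

\section{Two conventions for the volume factor}
\label{app:convention}

The proof of Theorem \ref{thm:main} does not use this appendix. Its purpose is to show that including the stopping event in $\Psi_l$ gives the same algorithm. After a forward stop that event lies outside $[0,l]$, so only backward stops are concerned.

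Let $y$ be a backward skeleton whose last event is at time $\tau$. For $s>\tau$ we may regard $y$ as an element of $W^r_s$ and put $J_s(y)=\Psi_s(R_s^{-1}y)$. Under the continuity hypothesis of \cite{cps}, the volume change $s\mapsto J_s(y)\in(0,\infty)$ is defined and continuous on $[\tau,\infty)$. For $\chi=(t,x,c)$ with $c\in V^r$, let $y^l$ be the skeleton $R_lx_{[0,l]}$ with the event $(l,c)$ appended. The factor used in \cite[Appendix C]{cps} is $J_l(y^l)$.

\begin{lemma}
\label{lem:convention}
Under this continuity hypothesis, for almost every $(\chi,l,l')$ with $c\in V^r$ and $l,l'\in(0,t)$,
\[
\frac{J_{l'}(y^{l'})}{J_l(y^l)}=\frac{\Psi_{l'}(x_{[0,l']})}{\Psi_l(x_{[0,l]})}.
\]
By Proposition \ref{prop:law}, the equality therefore holds almost surely in Algorithm \ref{algo} when $Z_0\sim\mu$.
\end{lemma}

\begin{proof}
By symmetry we may take $l'=l+u$ with $u>0$. We show that both sides equal $\Psi_u(x_{[l,l']})$.

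For fixed $s,u>0$, cut an element of $W^r_{u+s}$ into a path $y\in W^r_u$ and a list $\eta\in\Omega^r_s$, and denote it by $y\oplus\eta$. It can be reversed in two stages. First substitute $y=R_u(z,\omega)$ using \eqref{eq:reversal}, and then substitute $x=(z,\eta)*\omega$ using \eqref{eq:glue}. Since \eqref{eq:reversal} determines $\Psi_{s+u}$ almost everywhere, this gives
\begin{equation}
\Psi_{s+u}(x)=\Psi_s(x_{[0,s]})\,\Psi_u(x_{[s,s+u]})\qquad\text{for almost every }x\in W_{s+u}.
\label{eq:chain}
\end{equation}
Taking $s=l$ deals with the right-hand side.

For the left-hand side, fix $u$ and write \eqref{eq:chain} in backward coordinates:
\[
J_{u+s}(y\oplus\eta)=J_u(y)\,J_s(y_u,\eta).
\]
Discard the exceptional null set for each rational $s$. For almost every $y$ and nonempty list $\eta$, the identity then holds at all rational $s$ beyond the last event time of $\eta$. By continuity it holds at that time itself.

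Now take $y=R_ux_{[l,l']}$ and let $\eta$ be the list of $y^l$, whose last event is $(l,c)$. This pair avoids the discarded sets for almost every $(l,c,x_{[0,l+u]})$. Indeed, the measure on nonempty lists is $\mathrm{d}l\dd c$ times the measure on $\Omega^r_l$, and $R_{l+u}$ and its inverse preserve null sets by \eqref{eq:reversal}. At $s=l$ the identity reads $J_{l'}(y^{l'})=\Psi_u(x_{[l,l']})\,J_l(y^l)$. Fubini's theorem in the remaining variables completes the proof.
\end{proof}

\end{document}
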